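# Exact Sampling Rates for State Observers of One-Sided Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided Lipschitz condition allows a stiff equation to be integrated with steps that do not depend on its Lipschitz constant. This paper asks whether it does the same for the sampling of an observer's measurements. We consider globally one-sided Lipschitz systems with a linear output and bounded disturbances, sampled at instants chosen independently of the plant and its signals. We assume that the basic continuous-time observer LMI is feasible with decay rate $\alpha$, and that the class cannot attain this rate without measurements. Then no deterministic schedule, however dense, serves the whole class, but random schedules do. For every $q>0$ we determine the critical sampling rate for decay of the $q$-th error moment, both for Poisson sampling and for the best random schedule. The rates and error bounds do not depend on stiffness. For even integers $q$, a finite bank of observers with one explicit gain works at every rate above the critical one. For other $q$, the observer is obtained from a minimax argument.

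## I. Introduction

One-sided Lipschitz continuity comes from the numerical analysis of stiff equations [2]. It was used for observers by Hu [3] and developed into a design method by Abbaszadeh and Marquez [1]. Its attraction is that the one-sided constant $\rho$ can remain moderate when the Lipschitz constant is huge or infinite. The main design in [1] also assumes quadratic inner-boundedness, which was later shown to imply Lipschitz continuity [4]. The simpler linear matrix inequality (LMI) of [1, Section III-B] needs only $\rho$.

In numerical analysis, the benefit of a moderate $\rho$ is a large step size. The counterpart for an observer would be a low sampling rate. The usual sampled-data designs, such as [5], [6], do not deliver this, because their sampling bounds involve two-sided constants. It is therefore natural to ask: *how often must the output be sampled if the nonlinearity is constrained only by $\rho$?*

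The answer involves two numbers computed from $\rho$ and the linear part of the plant. The number $\mu$ is the fastest rate at which two solutions can separate, and $\eta$ is the fastest such rate while their outputs agree. Suppose that the error must decay like $e^{-\alpha t}$ in $L^q$, where $\eta+\alpha<0<\mu+\alpha$, and that the sampling instants are independent of the plant and its signals. We prove the following for the class of all such plants.

i) *Deterministic sampling* fails at every rate.

ii) *Poisson sampling* has the critical rate $q(\mu+\alpha)$.

iii) *The best random sampling* has the smaller critical rate $q\ell$, where $\ell\in(0,\mu+\alpha)$ solves
$$\ell\Big(1+\ln\frac{\mu-\eta}{\ell}\Big)=\mu+\alpha. \tag{1}$$

The closest earlier results concern linear time-invariant plants. Sinopoli et al. [7] found a critical arrival probability for Kalman filtering. Mo and Sinopoli [8] computed it, together with the tail of the error covariance, for nondegenerate systems, and Kar et al. [9] studied boundedness in probability. Park and Sahai [10] showed that nonuniform sampling lowers the mean-square threshold to the value dictated by the most unstable mode. Statement ii) is a nonlinear, time-varying counterpart of their theorem, for all moments. For smooth nonlinear systems, Diwadkar and Vaidya [11] gave necessary conditions for mean-square observation over erasure channels. The use of random sampling against aliasing goes back to [12].

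Sufficiency rests on two devices. For $q<2$ we use a Lyapunov functional built from the mutual information of Gaussian channels. We differentiate it using the identity of Guo, Shamai and Verdú [13] and a computation of Aishwarya and Li [14]. For $q>2$ we combine several observers. The classical median method [15] would lose a factor of two in the sampling rate. We avoid this loss by using overlapping groups of samples and the two-colour case of a theorem of Alon, Frankl and Lovász [16].

Section II states the problem. Section III treats constant-gain observers and explains the obstruction caused by stiffness. Section IV contains the main theorem and the design procedure, and Section V applies them to the example of [1].

## II. Mathematical Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Consider
$$\dot x=Ax+\Phi(x,u)+w,\qquad y=Cx+v, \tag{2}$$
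where $x\in\mathbb R^n$ and $C$ has full row rank $p<n$. The input $u$ is measurable and locally bounded, and $\Phi$ is continuous. A *scenario* is a triple $\omega=(x(0),w,v)$ in which $\|x(0)\|\le r$, and $w,v$ are Borel functions of time bounded in norm by $d$.

**Definition 1** ([1], [2]). The function $\Phi$ is *one-sided Lipschitz* with constant $\rho$ if
$$\langle\Phi(x_1,u)-\Phi(x_2,u),x_1-x_2\rangle\le\rho\|x_1-x_2\|^2\quad\text{for all }x_1,x_2,u.$$

Under this condition, solutions of (2) exist and are unique for all $t\ge0$. Put
$$H=\tfrac12(A+A^T)+\rho I,\qquad \mu=\lambda_{\max}(H),\qquad \eta=\max_{Ce=0,\ \|e\|=1}e^THe,\qquad \Delta=\mu-\eta .$$
By Finsler's lemma, for each $\varepsilon>0$ there is $\kappa>0$ with
$$H\preceq(\eta+\varepsilon)I+\kappa C^TC. \tag{3}$$
Consequently the LMI of [1] with decay rate $\alpha>0$, namely
$$(A-LC)^T+(A-LC)+2(\rho+\alpha)I\prec0,$$
is feasible exactly when $\eta+\alpha<0$. If $\mu+\alpha<0$, it holds with $L=0$ and no measurement is needed. We therefore assume throughout that
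$$\alpha>0,\qquad \eta+\alpha<0<\mu+\alpha. \tag{4}$$
The function $h(z)=z(1+\ln(\Delta/z))$ increases from $0$ to $\Delta$ on $(0,\Delta]$, and $h(z)>z$ for $z<\Delta$. Thus (1) has a unique root $\ell\in(0,\mu+\alpha)$.

A *clock* is a locally finite random set of instants $t_i>0$ whose law does not depend on $\Phi$, $u$ or the scenario. Let $N(t)$ count its points in $(0,t]$. Besides the Poisson clock, we use the *block clock* of rate $\lambda$ and size $M$. It divides time into windows of length $M/\lambda$ and places $M$ independent uniform points in each window.

An *observer* computes $\hat x(t)$ from the model, the bounds $r,d$, the input up to time $t$, and the pairs $(t_i,y(t_i))$ with $t_i\le t$. It may use private random numbers.

**Definition 2.** Fix $A,C,\rho,\alpha$ and $q>0$. A clock is *admissible* if there is a constant $c$ with the following property. For every $\Phi$ as in Definition 1, every $u$, and all $r>0$, $d\ge0$, some observer satisfies
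$$\big(\mathbb E\|x(t)-\hat x(t)\|^q\big)^{1/q}\le c\,(re^{-\alpha t}+d) \tag{5}$$
for all $t\ge0$ and all scenarios.

The clock is *defeated* if there are one such $\Phi$, one input and two initial states for which, with $w=0$ and $v=0$, every observer has
$$\sup_t e^{q\alpha t}\,\mathbb E\|x(t)-\hat x(t)\|^q=\infty$$
from at least one of the two states.

Below, $c$ denotes constants that may change from line to line. They never depend on $\Phi$, $u$, $r$, $d$, the time or the scenarios.

## III. Observer Structure

The sampled form of the observer in [1] is
$$\dot{\hat x}=A\hat x+\Phi(\hat x,u),\qquad \hat x(t_i)=\hat x(t_i^-)+L\big(y(t_i)-C\hat x(t_i^-)\big), \tag{6}$$
with $\hat x(0)=0$. Write $e=x-\hat x$ and define
$$\Gamma(q,\nu)=q\eta+(q\Delta-\nu)_+=\max(q\eta,\;q\mu-\nu).$$

### A. Motivating problem

The mean square under a Poisson clock can be handled by the usual generator computation.

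**Lemma 1.** Let $\nu,\tau>0$ and $\Gamma(2,\nu)<\gamma'<\gamma$. Set
$$W=(\nu+\gamma')I-2H,\qquad L=W^{-1}C^T(CW^{-1}C^T)^{-1}. \tag{7}$$
If (6) is driven by a Poisson clock of rate $\nu$, starting from a given error $e(t_0)$, then
$$\mathbb E\|e(t)\|^2\le e^{\gamma(t-t_0)}\|e(t_0)\|^2+cd^2,\qquad t_0\le t\le t_0+\tau. \tag{8}$$

**Proof.** Since $\gamma'>2\mu-\nu$, the matrix $W$ is positive definite. Since $\gamma'>2\eta$, we have $z^TWz\ge\nu\|z\|^2$ for $z\in\ker C$. The matrix $\Pi=I-LC$ is the $W$-orthogonal projection onto $\ker C$. Hence $\nu\|\Pi e\|^2\le(\Pi e)^TW\Pi e\le e^TWe$, that is,
$$2e^THe+\nu(\|\Pi e\|^2-\|e\|^2)\le\gamma'\|e\|^2. \tag{9}$$
By (9) and Young's inequality, the drift of $\|e\|^2$ is at most
$$2e^THe+2d\|e\|+\nu(\|\Pi e-Lv\|^2-\|e\|^2)\le\gamma\|e\|^2+cd^2 .$$
The error is bounded by an exponential function of the number of samples, so all its moments are finite. Dynkin's formula gives (8). ∎

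### B. Challenging obstacle

The one-sided condition places no limit on rotation. An error can grow between samples and turn into $\ker C$ just before each of them.

**Lemma 2.** Let $\xi(t)$ be a locally Lipschitz curve of unit vectors. Let $E_T$ be the event that $C\xi(t_i)=0$ for all $t_i\le T$. The clock is defeated if
$$Q(T)=\mathbb P(E_T)\exp\Big(q\int_0^T(\xi^TH\xi+\alpha)\,dt\Big)$$
is unbounded.

**Proof.** Let the input take skew-symmetric matrix values, and put $\Phi(x,u)=\rho x+ux$. This function satisfies Definition 1. The vector
$$g=\dot\xi+(\xi^TH\xi)\xi-(A+\rho I)\xi$$
is orthogonal to $\xi$, so the input $u=g\xi^T-\xi g^T$ satisfies $u\xi=g$. Therefore
$$x(t)=r\exp\Big(\int_0^t\xi^TH\xi\Big)\xi(t)$$
and $-x(t)$ are both solutions. On $E_T$ they produce the same data up to time $T$. Every point is at distance at least $\|x(T)\|$ from one of $\pm x(T)$. The two $q$-th error moments thus sum to at least $\mathbb P(E_T)\|x(T)\|^q=r^qe^{-q\alpha T}Q(T)$. ∎

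There is also a difficulty on the design side. Lemma 1 says nothing about moments of order above two. For orders below two, Jensen's inequality only returns the mean-square threshold. The next section finds the thresholds for every order.

## IV. Main Results

For low moments we measure the uncertainty of a whole distribution of states, at all length scales together.

**Definition 3.** Let $0<q<2$, and let $X$ be a random vector with finitely many values. Let $Y_s=\sqrt s\,X+Z$, where $Z$ is an independent standard Gaussian vector, and let $\mathcal I(s)$ be the mutual information between $X$ and $Y_s$. The *information potential* of $X$ is
$$V=\int_0^1\mathcal I(s)\,s^{-1-q/2}\,ds .$$

The Gaussian channel is only a tool of the analysis. The number $\mathcal I(s)$ measures the uncertainty in $X$ at the scale $s^{-1/2}$.

**Theorem 1.** Assume (4), and let $q>0$.

1. Every deterministic clock is defeated.
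2. The Poisson clock of rate $\lambda$ is admissible if $\lambda>q(\mu+\alpha)$, and defeated if $\lambda<q(\mu+\alpha)$.
3. If $\lambda>q\ell$, the block clock of rate $\lambda$ is admissible for all sufficiently large $M$. Every clock for which $\limsup_{t\to\infty}N(t)/t<q\ell$ with positive probability is defeated.

**Proof.**

*Step 1: necessity.* Choose unit vectors $\xi_0\in\ker C$ and $\xi_1$ with $\xi_0^TH\xi_0=\eta$ and $\xi_1^TH\xi_1=\mu$. We apply Lemma 2 three times.

For a deterministic clock, take $\xi=\xi_0$ at every sample and $\xi=\xi_1$ outside a set of times of measure at most one. Then $Q(T)\ge e^{q(\mu+\alpha)T-2q\|H\|}$.

For the Poisson clock, take $\xi\equiv\xi_1$. The event that no sample arrives gives $Q(T)\ge e^{(q(\mu+\alpha)-\lambda)T}$.

For the last assertion, choose $0<\lambda<q\ell$ and $n_0$ such that the event
$$B=\{N(t)\le\lambda t+n_0\text{ for all }t\}$$
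has positive probability. Put $\theta=1-\ell/\Delta$. By (1),
$$\delta:=q(\eta+\alpha)+q\Delta\theta+\lambda\ln(1-\theta)=(q\ell-\lambda)\ln(\Delta/\ell)>0 .$$
We construct $\xi$ inductively, starting from $T_0=0$. Suppose it is defined on $[0,T_j]$, with $\xi(T_j)=\xi_0$ and $p_j=\mathbb P(B\cap E_{T_j})>0$.

For $T>T_j$, cut $(T_j,T]$ into equal cells and mark each independently with probability $\theta$. Let $G$ be the total marked length. On unmarked cells put $\xi=\xi_0$. Inside each marked cell, move $\xi$ to $\xi_1$, hold it there, and move it back. Make these moves so fast that together they take at most one unit of time. Then
$$\int_{T_j}^T\xi^TH\xi\,dt\ge\eta(T-T_j)+\Delta G-2\|H\|.$$

Fix a realization of the clock in $B\cap E_{T_j}$. At most $\lambda T+n_0$ cells contain samples. They are all unmarked with probability at least $(1-\theta)^{\lambda T+n_0}$, and in that case $E_T$ holds. Conditionally on their being unmarked, the mean of $G$ is at least $\theta(T-T_j)-1$, provided the cells are shorter than $1/(\lambda T+n_0)$. By Jensen's inequality and Fubini's theorem, some fixed marking satisfies
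$$\mathbb P(B\cap E_T)\,e^{q\Delta G}\ge p_j(1-\theta)^{\lambda T+n_0}e^{q\Delta(\theta(T-T_j)-1)}.$$
For this marking $Q(T)\ge a_je^{\delta T}$, where $a_j>0$ does not depend on $T$. Choose $T_{j+1}\ge T_j+1$ so that this bound exceeds $j$. The last display gives $p_{j+1}>0$, so the induction continues and $Q$ is unbounded.

*Step 2: the potential controls the moment.* Let $0<q<2$. If $\|X\|\le r$, the Gaussian maximum-entropy bound gives $\mathcal I(s)\le\frac n2\ln(1+sr^2)$. Hence
$$V\le cr^q. \tag{10}$$

For a bound in the other direction, let $P_x$ be the law of $\sqrt s\,x+Z$, and let $\bar P$ be the law of $Y_s$. Relative entropy dominates the squared Hellinger distance $D^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For an independent copy $\tilde X$ of $X$, the triangle inequality gives
$$4\mathcal I(s)\ge4\,\mathbb ED^2(P_X,\bar P)\ge\mathbb ED^2(P_X,P_{\tilde X})=2\,\mathbb E\big(1-e^{-s\|X-\tilde X\|^2/8}\big).$$
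The integral of $(1-e^{-sa})s^{-1-q/2}$ over $(0,\infty)$ is a positive constant times $a^{q/2}$. The part over $(1,\infty)$ is at most $2/q$. Therefore
$$\min_z\mathbb E\|X-z\|^q\le\mathbb E\|X-\tilde X\|^q\le c(V+1). \tag{11}$$

*Step 3: drift of the potential.* Let $0<q<2$ and $d>0$, and choose the unit of length so that $d=1$. Partition $\mathbb R^p$ into cubes of diameter one. Call the cube containing $y(t)$ the *label* of the scenario at time $t$. For any $\varepsilon>0$, the difference $e$ of the solutions of two scenarios satisfies
$$\langle\dot e,e\rangle\le e^THe+2\|e\|\le e^T(H+\varepsilon I)e+1/\varepsilon. \tag{12}$$
When their labels agree, $\|Ce\|\le3$.

Draw $\omega$ from a finitely supported distribution $\pi$, and put $X=x_\omega(t)$. Let $f$ be the density of $Y_s$, and let $\pi_i(\zeta)$ be the conditional probability of scenario $i$ given $Y_s=\zeta$. Then
$$\partial_tf=-\sqrt s\,\operatorname{div}\Big(f\sum_i\pi_i\dot x_i\Big),\qquad \nabla\pi_i=\sqrt s\,\pi_i\Big(x_i-\sum_j\pi_jx_j\Big).$$
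The information $\mathcal I(s)$ differs from $-\int f\ln f$ by a constant. Two integrations by parts, justified by Gaussian decay, give the formula of [14]:
$$\partial_t\mathcal I(s)=\frac s2\int f\sum_{i,j}\pi_i\pi_j\langle\dot x_i-\dot x_j,x_i-x_j\rangle\,d\zeta .$$
With $\Sigma=\mathbb E\operatorname{Cov}(X\mid Y_s)$, inequality (12) yields
$$\partial_t\mathcal I(s)\le s\operatorname{tr}\big((H+\varepsilon I)\Sigma\big)+cs .$$

Now condition on the label at time $t$. Let $\bar{\mathcal I}$, $\bar\Sigma$ and $\bar V$ be the corresponding quantities for the conditional distribution, averaged over the label. The chain rule for information gives $0\le\bar{\mathcal I}\le\mathcal I$, so $0\le\bar V\le V$. The law of total covariance gives $\Sigma-\bar\Sigma\succeq0$. Also $\operatorname{tr}(C\bar\Sigma C^T)\le9$. Using (3), we obtain
$$\operatorname{tr}\big(H(\Sigma-\bar\Sigma)\big)\le\mu\operatorname{tr}(\Sigma-\bar\Sigma),\qquad \operatorname{tr}(H\bar\Sigma)\le(\eta+\varepsilon)\operatorname{tr}\bar\Sigma+9\kappa .$$
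The identity of [13] states that $\operatorname{tr}\Sigma=2\,\partial_s\mathcal I$, and likewise $\operatorname{tr}\bar\Sigma=2\,\partial_s\bar{\mathcal I}$. Hence
$$\partial_t\mathcal I\le2(\eta+2\varepsilon)\,s\,\partial_s\mathcal I+2\Delta\,s\,\partial_s(\mathcal I-\bar{\mathcal I})+cs .$$

Multiply by $s^{-1-q/2}$ and integrate by parts over $(0,1)$. Both $\mathcal I$ and $\partial_t\mathcal I$ are $O(s)$, locally uniformly in $t$. Since $q<2$, we may differentiate under the integral, and there is no boundary term at zero. We get
$$\dot V\le q(\eta+2\varepsilon)V+q\Delta(V-\bar V)+c\,(1+\mathcal I(1)).$$

To absorb the last term, note that the estimator $Y_s/\sqrt s$ gives $\operatorname{tr}\Sigma\le n/s$. Thus $\mathcal I(1)\le\mathcal I(s)+\frac n2\ln(1/s_0)$ for $s_0\le s\le1$, and so
$$\mathcal I(1)\le V\Big(\int_{s_0}^1s^{-1-q/2}ds\Big)^{-1}+\frac n2\ln\frac1{s_0}.$$
The integral diverges as $s_0\to0$. A sufficiently small $s_0$ therefore gives
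$$\dot V\le q(\eta+3\varepsilon)V+q\Delta(V-\bar V)+c. \tag{13}$$
In words, the extra growth rate $q\Delta$ applies only to the part $V-\bar V$ that a sample would remove.

Suppose that labels are revealed by a Poisson clock of rate $\nu$. Let $V_t$ be the potential of the conditional law of $x_\omega(t)$ given the data. The posterior is $\pi$ conditioned on a subset of its support, so it takes finitely many values. A sample replaces $V$ by $\bar V$ on average. By (13), the total drift is at most
$$q(\eta+3\varepsilon)V+(q\Delta-\nu)(V-\bar V)+c\le\big(\Gamma(q,\nu)+3q\varepsilon\big)V+c .$$
For every $\gamma>\Gamma(q,\nu)$ and every initial posterior, Dynkin's formula now gives
$$\mathbb EV_{t_0+\tau}\le e^{\gamma\tau}V_{t_0}+c. \tag{14}$$

*Step 4: a criterion for $0<q\le2$.* Suppose that a clock is independent over consecutive windows of length $\tau$. Suppose also that its law on each window is at most $K$ times the Poisson law of rate $\nu$. We claim that it is admissible if
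$$\tau^{-1}\ln K+\Gamma(q,\nu)<-q\alpha. \tag{15}$$
Choose $\gamma>\Gamma(q,\nu)$ with $Ke^{\gamma\tau}\le e^{-q\alpha\tau}$.

For $q=2$, use the observer (6), (7). Changing the law on one window multiplies the bound (8) by at most $K$. Iteration gives (5) at the ends of the windows, and one more application gives it inside them.

For $q<2$, fix $T=j\tau$. Enlarge $d$ to $d_T=d+re^{-\alpha T}>0$, and take $d_T$ as the unit of length. Let $\pi$ be any finitely supported prior on the scenarios. Given the sample times, the posterior and the law of the labels do not depend on the law of the clock. Since $V\ge0$, the bound (14) also holds for our clock with the extra factor $K$. Iterating it and using (10) gives
$$\mathbb EV_T\le ce^{-q\alpha T}(r/d_T)^q+c\le c.$$
The possible states $x_\omega(T)$ form a bounded set. Let $F$ be a finite set within distance one of each of them. By (11), every finitely supported prior admits an $F$-valued estimator whose average $q$-th error moment is at most a constant $c_*$.

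It remains to remove the prior. Give the space of data the product of the law of the clock and counting measure on label sequences. This measure $\sigma$ is sigma-finite and dominates the law of the data under every scenario. Randomized $F$-valued estimators form a convex, weak-$*$ compact subset of $L^\infty(\sigma)^F$. The $q$-th error moment under each scenario is an affine, weak-$*$ continuous function on this set.

For any finite set of scenarios, the minimax theorem for continuous bi-affine functions on compact convex sets [17] gives one estimator with moment at most $c_*$ under each of them. By compactness, one estimator has this property under all scenarios. In the original units, this is (5) at time $T$.

On $[T,T+\tau)$, propagate this estimate by the undisturbed model. Definition 1 gives $\|e(t)\|\le c(\|e(T)\|+d)$ there, which proves the claim.

*Step 5: combining observers.* Let $q>0$. Choose an integer $m\ge1$ with $q_0=q/m\le2$. For $M\ge2m$, put $k=\lfloor M/m\rfloor-1$.

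We use the following case of [16]. *If the $k$-subsets of a set with at least $m(k+1)$ elements are given two colours, then some $m$ pairwise disjoint subsets have the same colour.* This is clear if $m=1$ or if only one colour occurs. Otherwise, exchanging elements one at a time produces two subsets of different colours whose union has $k+1$ elements. Delete that union, find $m-1$ subsets by induction, and add whichever of the two has their colour.

Split the clock into $M$ independent streams. For the Poisson clock, assign each sample to a stream independently and uniformly. For the block clock of size $M$, use an independent uniform bijection between samples and streams in each window.

Suppose that a union of $k$ streams is admissible for the order $q_0$. For each set $S$ of $k$ streams, run an observer $\hat x_S$ on those streams, with its own private random numbers. At each time define
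$$U(z)=\max_{S_1,\dots,S_m\text{ disjoint}}\ \prod_{i=1}^m\|\hat x_{S_i}-z\|,\qquad \hat x=\mathop{\rm arg\,min}_{z\in\{\hat x_S\}}U(z), \tag{16}$$
with ties broken in a fixed order.

If $z_0$ is the candidate nearest to $x$, then $\|\hat x_S-z_0\|\le2\|\hat x_S-x\|$ for every $S$. Hence $U(\hat x)\le U(z_0)\le2^mU(x)$.

Every $\hat x_S$ is at distance at least $\|\hat x-x\|/2$ from $x$ or from $\hat x$. Colour $S$ by one of these two points for which this holds. The combinatorial fact gives
$$(\|\hat x-x\|/2)^m\le\max\{U(x),U(\hat x)\}\le2^mU(x).$$
Under a fixed scenario, observers that use disjoint sets of streams are independent. There are at most $(m+1)^M$ tuples in (16), so
$$\mathbb E\|\hat x-x\|^q\le4^q\sum_{S_1,\dots,S_m}\ \prod_{i=1}^m\mathbb E\|\hat x_{S_i}-x\|^{q_0}\le c\,(re^{-\alpha t}+d)^q .$$
Thus the whole clock is admissible for the order $q$.

*Step 6: the thresholds.* A union of $k$ streams has rate $\lambda_0=\lambda k/M$, and $\lambda_0/q_0\to\lambda/q$ as $M\to\infty$. We verify (15) for this union at the order $q_0$.

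In the Poisson case take $K=\tau=1$ and $\nu=\lambda_0$. By (4), condition (15) reduces to $\lambda_0>q_0(\mu+\alpha)$. This holds for large $M$ if $\lambda>q(\mu+\alpha)$.

In the block case, the union has $k$ independent uniform points in each window of length $\tau=k/\lambda_0$. This is a Poisson process conditioned to have $k$ points. We may therefore take
$$\nu=\max(\lambda_0,q_0\Delta),\qquad K=k!\,e^{\nu\tau}(\nu\tau)^{-k}. \tag{17}$$
Then $\Gamma(q_0,\nu)=q_0\eta$. As $M\to\infty$, Stirling's formula gives $\tau^{-1}\ln K=\lambda_0\ln(\lambda_0/\nu)-\lambda_0+\nu+o(1)$. Consequently
$$\frac{\tau^{-1}\ln K+\Gamma(q_0,\nu)}{q_0}+\alpha\ \longrightarrow\ \mu+\alpha-h\big(\min(\lambda/q,\Delta)\big).$$
The limit is negative when $\lambda>q\ell$, so (15) holds for all large $M$. ∎

**Remark 1.** Both thresholds tend to zero with $q$. For a Poisson clock of any positive rate, Step 4 applies with a small $q$. When $d=0$, the Borel–Cantelli lemma then gives $\|e(t)\|=O(e^{-\alpha't})$ almost surely, for each initial state with $\|x(0)\|\le r$ and each $\alpha'<\alpha$.

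**Remark 2.** The theorem does not decide what happens exactly at the critical rates. It does not cover sampling instants adapted to $\Phi$, $u$ or past measurements, or disturbances that depend on the clock. Unless $q$ is an even integer, the proof gives no recursive implementation of the observer.

### A. Special Lipschitz cases

- **Case 1.** Suppose that a continuous-time design, for instance one using quadratic inner-boundedness, provides $P\succ0$, $L_0$ and $\alpha_0>0$ with
$$e^TP\big[(A-L_0C)e+\Phi(x_1,u)-\Phi(x_2,u)\big]\le-\alpha_0e^TPe$$
for all $x_1,x_2,u$, where $e=x_1-x_2$. Use the coordinates $P^{1/2}x$, and regard $P^{1/2}L_0CP^{-1/2}$ as the linear part. The remainder is one-sided Lipschitz with constant $-\alpha_0$, and $\eta=-\alpha_0$. The sufficiency statements of Theorem 1 apply in these coordinates.

- **Case 2.** The plant that defeats a slow Poisson clock has a constant input with $\|u\|\le\|A\|$. The Poisson threshold is therefore unchanged if $\Phi$ must also satisfy a Lipschitz bound $l\ge|\rho|+\|A\|$. In contrast, the lower bound $q\ell$ uses unbounded inputs, and we do not claim it for a fixed Lipschitz constant.

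### B. LMI formulation

**Corollary 1.** Assume (4), and let $q$ be an even integer. The observers in Theorem 1 can be taken to be finite banks of copies of (6), with the common gain (7), followed by the rule (16). They need no knowledge of $r$ or $d$. For $q=2$, one copy suffices. For $q=2$ and a Poisson clock of rate $\lambda$, any gain satisfying
$$\begin{bmatrix}(\lambda-2\rho-2\alpha)I-A-A^T&\sqrt\lambda\,(I-LC)^T\\ \sqrt\lambda\,(I-LC)&I\end{bmatrix}\succ0 \tag{18}$$
achieves (5), and this LMI is feasible if and only if $\lambda>2(\mu+\alpha)$.

**Proof.** Take $m=q/2$ in Steps 5 and 6. If $q=2$, apply Step 4 to the whole clock, using the computation of Step 6 with $k=M$.

By a Schur complement, (18) is equivalent to (9) with $\nu=\lambda$ and some $\gamma'<-2\alpha$. That inequality is all that is needed for (8). The gain (7) provides it when $\lambda>2(\mu+\alpha)$. Conversely, the upper left block of (18) forces $\lambda>2(\mu+\alpha)$. ∎

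### C. Design procedure

For $q=2m$, proceed as follows.

- **Step 1:** Compute $\mu$ and $\eta$, choose $\alpha$ satisfying (4), and solve (1).
- **Step 2:** Choose a Poisson rate above $q(\mu+\alpha)$ or a block rate above $q\ell$.
- **Step 3:** Increase $M$ until (15) holds at order two for a union of $k=\lfloor M/m\rfloor-1$ streams. Use $K=1$ and $\nu=\lambda k/M$ for the Poisson clock, and (17) for the block clock.
- **Step 4:** Choose $\gamma'$ strictly between $\Gamma(2,\nu)$ and $-2\alpha-\tau^{-1}\ln K$. Compute $L$ from (7), run (6) on each set of $k$ streams, and select the estimate by (16).

## V. Illustrative Example

Consider the moving object of [1, Example 3]:
$$\dot x=\begin{bmatrix}1&-1\\1&1\end{bmatrix}x-\|x\|^2x,\qquad y=x_2 .$$
The nonlinearity is not globally Lipschitz. In these coordinates $\eta=1$, so (4) fails. Introduce $z=(x_1-\sqrt3x_2,\;2x_2)^T$. Then $\|z\|^2=x^TPx$, and the linear part becomes $\tilde A$, where
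$$P=\begin{bmatrix}1&-\sqrt3\\-\sqrt3&7\end{bmatrix},\qquad \tilde A=\begin{bmatrix}1-\sqrt3&-2\\2&1+\sqrt3\end{bmatrix}.$$

We check that the nonlinearity is still globally one-sided Lipschitz with $\rho=0$. In an orthonormal basis whose first vector is parallel to $x$, its Jacobian is $J=-\|x\|^2\operatorname{diag}(3,1)$. If $p_{ij}$ are the entries of $P$ in that basis, then
$$\tfrac12(PJ+J^TP)=-\|x\|^2\begin{bmatrix}3p_{11}&2p_{12}\\2p_{12}&p_{22}\end{bmatrix}.$$
The last matrix has positive trace and determinant $3\det P-p_{12}^2=12-p_{12}^2$. The eigenvalues of $P$ are $4\pm\sqrt{12}$, so $p_{12}^2\le12$ and the matrix is positive semidefinite. Integration along segments proves the claim.

We now have $\mu=1+\sqrt3$ and $\eta=1-\sqrt3$. At $\alpha=0$, equation (1) gives $\ell\approx1.472$. Hence the $q$-th error moment decays exponentially, up to the disturbance term in (5), with Poisson sampling at any rate above $2.733\,q$. The same holds with block sampling of sufficiently large size at any rate above $1.473\,q$.

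The matrix $W$ in (7) is diagonal here. In the original coordinates the gain is
$$L=\begin{bmatrix}\sqrt3&1\end{bmatrix}^T$$
for either clock. With this gain and no disturbances, the single observer (6) converges exponentially in mean square from every initial state. It does so with $5.47$ Poisson samples per unit time, or with $2.95$ block samples. These rates are sufficient for this particular plant. The thresholds behind them are exact for the class of plants with the same $\tilde A$, output matrix and $\rho$.

## VI. Conclusions

When the continuous-time LMI is feasible, the one-sided Lipschitz constant and the linear part of the plant determine a sufficient sampling rate, provided that the sampling is random. Under (4), and among clocks independent of the plant, the critical rate for the $q$-th moment is $q(\mu+\alpha)$ for Poisson sampling and $q\ell$ for the best sampling law. No deterministic clock serves the whole class. Recursive observers for orders other than even integers, and the limits of sampling adapted to the plant, remain open.
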